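\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Round-Trip Proof of Convergence for\\ Multi-learner Nonparametric Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for Multi-learner Nonparametric Teaching (MINT) with a random teacher, stated by Zhang, Cao, Liu, Tsang and Kwok. The theorem bounds the mean squared gradient in the last of $t$ iterations by $\mathcal{O}(1/t)$. Its original proof rests on a monotonicity claim that fails, and recent proofs of such last-iterate bounds use complex analysis or a multiscale comparison. We keep the leave-one-out averaging of Derezi\'nski and Dong and replace their analytic estimate by one telescoping sum, obtained by playing the examples forward and then backward. The proof covers every convex loss functional and every learning-rate schedule that the theorem's assumptions allow. It lowers the constant from $2$ to $4/3$ and bounds the average over the learners in place of their minimum. We work with the exact mean, for which the original statement substitutes a Taylor approximation; an example shows that the approximation itself need not obey the bound.
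\end{abstract}

\section{Introduction}

In machine teaching \cite{zhu}, a teacher who knows a target model chooses the examples from which a learner is to recover it. When the examples arrive one at a time \cite{liu}, the basic question is how many rounds are needed. Nonparametric teaching \cite{nimt} asks this for a learner that takes gradient steps in a reproducing kernel Hilbert space (RKHS), and MINT \cite{mint} asks it for $d$ such learners at once.

The main convergence result for MINT \cite[Theorem~8]{mint} concerns Random Functional Teaching (RFT). It bounds the smallest of the learners' mean squared gradients, in the last of $t$ iterations, by $2\cL(\bff^0)/(d\dot\eta t)$. Here $\cL(\bff^0)$ is the initial loss and $\dot\eta$ is the smallest learning rate.

Summing a descent inequality gives such a bound for the \emph{best} iteration. The difficulty is to reach the \emph{last} one. In \cite{mint} this is done by asserting that the squared gradients decrease in time, but they can increase, even in expectation (Section~\ref{sec:examples}). The gap is substantial. For one learner with the square loss, the theorem contains the $\mathcal{O}(1/t)$ last-iterate rate of stochastic gradient descent (SGD) for noiseless least squares, which was asked for in \cite{bbg} and proved only in 2026 \cite{dd,sk}.

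Our proof takes a round trip. By symmetry, the expected progress made by the last example equals the expected cost of omitting any one example \cite{dd}. We show that this cost is controlled by the progress that the omitted example makes on two occasions: when it is taught, and when the whole sequence is replayed in reverse. The total progress over both passes cannot exceed the initial loss. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We prove the last-iterate bound for random products of contractions from one telescoping sum and the inequality $2ab\le a^2+b^2$. Jensen's inequality extends it to varying learning rates.
\item We deduce the MINT theorem with constant $4/3$, without assuming monotonicity or a quadratic loss. No result of the cited papers is used.
\item We determine how the statement has to be read. The formula printed in \cite{mint} replaces a mean by its Taylor approximation and drops the remainder. Our theorem implies that formula under the same convention. Without the convention the formula is false.
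\end{itemize}

\section{Related Works}

\textbf{Nonparametric teaching.} RFT and Greedy Functional Teaching (GFT) come from \cite{nimt}, where a descent inequality with coefficient $1/2$ is summed to bound the best iteration of a single learner. The multi-learner theorems of \cite{mint} follow that argument, with a Taylor expansion and the monotonicity claim added. Our descent inequality, with coefficient $3/4$, is the usual one from coordinate descent \cite{nesterov}, applied in the direction of a kernel function.

\runin{The last iterate of SGD.} After partial results \cite{varre,attia,dd0}, Derezi\'nski and Dong \cite{dd} obtained the rate $\mathcal{O}(1/t)$ for noiseless least squares, by a proof that they credit to AI models. This is the closest work to ours, and \emph{the leave-one-out averaging that we use is taken from it}. They identify the pathwise bound on the leave-one-out sum as the main difficulty, and prove it with Cauchy's estimate for analytic functions. That is the step we replace. Schliserman and Koren \cite{sk} gave a second proof, valid for a wider range of step sizes, by adapting a technique that compares trajectories with deleted blocks of updates across dyadic time scales. Both results are stated in finite dimension for a constant step size. Applied directly to the square loss, the bound of \cite{dd} gives the constant $4$ where MINT requires $2$. Appendix~\ref{app:discussion} shows that the round trip also proves the full operator theorem of \cite{dd}, with a smaller constant.

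\section{Background}

\textbf{Notation.} Let $\cX$ be a subset of a Euclidean space, and let $\cH$ be an RKHS on $\cX$ with kernel $K$, so that $f(x)=\ip{f}{K_x}$ for $K_x=K(x,\cdot)$. For expectations to make sense, $\cH$ is taken to be separable and to consist of measurable functions, as it is for every continuous kernel. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\mathbb{N}_d=\{1,\dots,d\}$.

\runin{A single teaching step.} A loss is a convex, Fr\'echet differentiable functional $\cL:\cH\to[0,\infty)$. Its gradient $\nabla\cL(f)$ lies in $\cH$ and can be evaluated at a point. A learner with model $f$ and learning rate $\eta$ responds to the example at $x$ by
\begin{equation}\label{eq:step}
f\ \longmapsto\ f^+=f-\eta\,\nabla\cL(f)(x)\,K_x .
\end{equation}
For instance, $\cL(f)=\|f-f^*\|^2$ gives $f^+=f-2\eta(f(x)-f^*(x))K_x$. This is the square-loss update used in the image experiments of \cite{mint}.

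\section{Convergence of MINT}

We first fix the setting and the statement to be proved. We then treat the random teacher, and close with a remark on the greedy one.

\subsection{Teaching settings}

Learner $i\in\mathbb{N}_d$ has a loss $\cL_i$, an initial model $f_i^0$, and prescribed learning rates $\eta_i^l>0$. In iteration $l=0,1,\dots$ it receives the example at $x_i^l$ and moves from $f_i^l$ to $f_i^{l+1}$ by Eq.~\ref{eq:step}. Under RFT, the points $x_i^0,x_i^1,\dots$ are independent with law $\PP_i$. The total loss is $\cL(\bff)=\sum_i\cL_i(f_i)$. The following are Assumptions 3 and 4 of \cite{mint}, together with its condition on the learning rates.

\begin{assu}\label{as:smooth}
For all $i\in\mathbb{N}_d$, $f,f'\in\cH$ and $x\in\cX$,
\[
|\nabla\cL_i(f)(x)-\nabla\cL_i(f')(x)|\le L_\cL\,|f(x)-f'(x)| .
\]
\end{assu}

\begin{assu}\label{as:kernel}
The kernel satisfies $K\le M_K$, and every learning rate $\eta$ satisfies $\eta L_\cL M_K\le 1/2$.
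\end{assu}

For a horizon $t\ge1$, put
\[
\dot\eta=\min_{i\in\mathbb{N}_d,\ l<t}\eta_i^l,\qquad
m_{i,l}(x)=\big(\nabla\cL_i(f_i^l)(x)\big)^2,\qquad
S_{i,l}=\E\int_\cX m_{i,l}\,d\PP_i ,
\]
where $\E$ averages over the examples already taught. The assertion of \cite[Theorem~8]{mint} is
\begin{equation}\label{eq:target}
\min_{i\in\mathbb{N}_d}S_{i,t-1}\le\frac{2\,\cL(\bff^0)}{d\dot\eta t}.
\end{equation}
The printed formula differs from Eq.~\ref{eq:target} in two ways. First, $S_{i,l}$ appears there as $m_{i,l}(\mu_i)+m_{i,l}''(\mu_i)\sigma_i^2/2$, where $\mu_i$ and $\sigma_i^2$ are the mean and variance of $\PP_i$. The proof of \cite[Lemma~7]{mint} equates this expression with the mean of $m_{i,l}$ by discarding the Taylor remainder. Second, $\cL(\bff^0)$ appears inside an expectation over examples. This has no effect when the loss is a functional on $\cH$, which is how that proof uses it. Section~\ref{sec:examples} shows that the bound becomes false if the Taylor expression is taken literally, or if the numerator is taken to be the initial population risk.

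\subsection{Random multi-learner teaching}

The three lemmas below concern one learner, so we drop the index $i$ and write $g=\nabla\cL$. All proofs are in Appendix~\ref{app:proofs}.

\begin{lem}[Sufficient descent]\label{lem:descent}
Under Assumptions~\ref{as:smooth} and~\ref{as:kernel}, every teaching step satisfies
\[
\cL(f)-\cL(f^+)\ge\tfrac34\,\eta\,g(f)(x)^2 .
\]
\end{lem}

Summing over learners and iterations gives, for any teacher,
\begin{equation}\label{eq:sum}
\sum_{l=0}^{t-1}\sum_{i=1}^d m_{i,l}(x_i^l)\le\frac{4\,\cL(\bff^0)}{3\dot\eta}.
\end{equation}
Under RFT the summands have expectations $S_{i,l}$. If the monotonicity asserted in \cite{mint} were available, Eq.~\ref{eq:target} would already follow. The next lemma takes its place.

\begin{lem}[Round trip]\label{lem:trip}
Let $M_0,\dots,M_n$ be i.i.d.\ random self-adjoint operators on $\cH$ with $0\preceq M_l\preceq I/2$. Let $p\in(0,1]$ and $p_0,\dots,p_{n-1}\in[p,1]$. Fix $v_0\in\cH$ and set $v_{l+1}=(I-p_lM_l)v_l$ for $l<n$. Then
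\[
\E\ip{v_n}{M_nv_n}\le\frac{2\,\|v_0\|^2}{3p\,(n+1)} .
\]
\end{lem}

For the square loss, $v_l=f^l-f^*$ obeys exactly this recursion, so Lemma~\ref{lem:trip} alone proves the theorem. To cover all losses we sort the examples by the slope of the gradient. For $c>0$ let
\[
\cX_c=\big\{x:\ K_x\ne0\ \text{ and }\ g(f+h)(x)-g(f)(x)=c\,h(x)\ \text{ for all }f,h\in\cH\big\},
\]
and let $\cX_0$ consist of all remaining points. These classes partition $\cX$.

\begin{lem}[Decoupling]\label{lem:classes}
Under Assumptions~\ref{as:smooth} and~\ref{as:kernel}:
\begin{enumerate}[label=(\alph*),nosep]
\item $K(x,x')=0$ whenever $x$ and $x'$ belong to different classes;
\item if $x'\in\cX_0$, then no teaching step increases $|g(f)(x')|$.
\end{enumerate}
\end{lem}

The classes therefore do not interact. On $\cX_0$ the monotonicity claim is true, and on every other class the dynamics are linear and Lemma~\ref{lem:trip} applies. Adding the contributions gives the theorem.

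\begin{thm}[Convergence for multi-learner RFT]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:kernel}, for every $\bff^0\in\cH^d$ and every $t\ge1$, RFT satisfies
\[
\min_{i\in\mathbb{N}_d}S_{i,t-1}\ \le\ \frac1d\sum_{i=1}^dS_{i,t-1}\ \le\ \frac{4\,\cL(\bff^0)}{3\,d\dot\eta t}.
\]
\end{thm}

This implies Eq.~\ref{eq:target}. It also gives the iteration count claimed in \cite{mint}: the average of the $S_{i,t-1}$ is at most $\epsilon$ once $t\ge4\cL(\bff^0)/(3d\dot\eta\epsilon)$. No moments of $\PP_i$ and no derivatives in $x$ are needed.

\subsection{Greedy multi-learner teaching}

GFT chooses $x_i^l$ to maximize $m_{i,l}$. The companion statement \cite[Theorem~10]{mint} reads
\begin{equation}\label{eq:greedy}
\min_{i\in\mathbb{N}_d}m_{i,t-1}(x_i^{t-1})\le\frac{2\,\cL(\bff^0)}{d\dot\eta t}+\frac1{dt}\sum_{l=0}^{t-1}\sum_{i=1}^d\|x_i^l-\mu_i\|_2 ,
\end{equation}
and its proof takes $m_{i,l}(x_i^l)$ to be nonincreasing in $l$. With that hypothesis, Eq.~\ref{eq:sum} gives Eq.~\ref{eq:greedy} at once, with $4/3$ in place of $2$ and without the second term. For this teacher the hypothesis cannot simply be dropped, as the last example below shows.

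\section{Examples}\label{sec:examples}

Each example has one learner, target $f^*=0$, loss $\cL(f)=\|f\|^2/2$, constants $L_\cL=M_K=1$, and learning rate $1/2$. Thus $f^+=f-f(x)K_x/2$ and $m_l=(f^l)^2$.

\runin{Monotonicity fails.} Take $K(x,x')=\cos(x-x')$ on $\R$ and $f^0=\sin$, which has norm $1$. Let $\PP$ put mass $9/10$ at $0$ and $1/10$ at $\pi/4$, so that $\int m_0\,d\PP=8/160$. Teaching $0$ changes nothing. Teaching $\pi/4$ gives $m_1(0)=1/16$ and $m_1(\pi/4)=1/8$, so that $\int m_1\,d\PP=11/160$. Hence $S_1>S_0$.

\runin{The Taylor expression does not obey the bound.} Keep this $K$ and $f^0$, and let $\PP$ be uniform on $\{-\pi,\pi\}$. The model never moves and $S_l=0$. However, $m_l(\mu)+m_l''(\mu)\sigma^2/2=\pi^2$ for every $l$, while the right side of Eq.~\ref{eq:target} is $2/t$.

\runin{The numerator cannot be the population risk.} Let $\cX$ have $t$ points, with $K(x,x')=\one[x=x']$, $\PP$ uniform and $f^0\equiv1$. Then $S_{t-1}=(1-\frac3{4t})^{t-1}\ge\frac14$. Putting the risk $\int\frac12(f^0)^2d\PP=\frac12$ in place of $\cL(f^0)$ would give the bound $2/t$, which fails for $t>8$.

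\runin{The last greedy iteration can be bad.} Appendix~\ref{app:greedy} constructs runs of GFT in which the right side of Eq.~\ref{eq:greedy} is at most $9$ and the left side is arbitrarily large.

\section{Concluding Remarks and Future Work}

Under random teaching, the last iteration satisfies in expectation the same bound that Eq.~\ref{eq:sum} gives for the average iteration. The proof needs only the symmetry of the examples and a second, reversed pass through them.

The proof of Lemma~\ref{lem:classes} also shows that Assumption~\ref{as:smooth} is restrictive: it forces the gradient to be affine at any two points whose kernel functions are neither parallel nor orthogonal. SGD with a general smooth convex loss on each example is a different problem. There the last-iterate rate under interpolation is known up to logarithmic factors \cite{sk}, and it would be interesting to know whether a nonlinear round trip can remove them.

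\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Detailed Proofs}\label{app:proofs}

\textbf{Proof of Lemma~\ref{lem:descent}.}\quad
Put $a=g(f)(x)$. By Assumption~\ref{as:smooth}, $g(f-saK_x)(x)$ differs from $a$ by at most $sL_\cL M_K|a|$ for $s\ge0$. Therefore
\[
\cL(f)-\cL(f^+)=\int_0^\eta a\,g(f-saK_x)(x)\,ds\ \ge\ \eta a^2\Big(1-\frac{\eta L_\cL M_K}{2}\Big)\ \ge\ \frac34\eta a^2 .
\]
\done

\runin{Proof of Lemma~\ref{lem:trip}.}\quad
Write $B_l=I-M_l$ and $|u|_l^2=\ip{u}{M_lu}$. Since $M_l^2\preceq M_l/2$,
\begin{equation}\label{eq:energy}
\|M_lu\|^2\le\tfrac12|u|_l^2,\qquad \|u\|^2-\|B_lu\|^2\ge\tfrac32|u|_l^2 .
\end{equation}

\emph{Constant rates.} Suppose that $p=1$. Apply $B_0,\dots,B_n$ to $v_0$, reaching $w=B_nv_n$, and then apply $B_n,\dots,B_0$ to $w$. The operator $B_l$ acts on $v_l$ on the way out, and on $w_l=B_{l+1}\cdots B_nw$ on the way back. Telescoping Eq.~\ref{eq:energy} along the whole trip gives
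\begin{equation}\label{eq:trip}
\frac32\sum_{l=0}^n\big(|v_l|_l^2+|w_l|_l^2\big)\le\|v_0\|^2 .
\end{equation}
If $B_l$ is omitted on the way out, the endpoint $w$ becomes $w+\delta_l$, where $\delta_l=B_n\cdots B_{l+1}M_lv_l$. The $B_j$ are self-adjoint contractions, so $\ip{w}{\delta_l}=\ip{w_l}{M_lv_l}$ and $\|\delta_l\|^2\le\frac12|v_l|_l^2$. Hence
\begin{equation}\label{eq:omit}
\|w+\delta_l\|^2-\|w\|^2=2\ip{w_l}{M_lv_l}+\|\delta_l\|^2\le|w_l|_l^2+\tfrac32|v_l|_l^2 .
\end{equation}
Each $w+\delta_l$ comes from applying $n$ independent copies of $B_0$ to $v_0$, so it has the law of $v_n$. Sum Eq.~\ref{eq:omit} over $l$, take expectations, and use Eqs.~\ref{eq:energy} and~\ref{eq:trip}:
\[
\tfrac32(n+1)\,\E|v_n|_n^2\ \le\ (n+1)\,\E\big[\|v_n\|^2-\|w\|^2\big]\ \le\ \|v_0\|^2 .
\]

\emph{Varying rates.} Let $b_0,\dots,b_{n-1}$ be Bernoulli variables with means $p_0,\dots,p_{n-1}$, independent of one another and of the operators. Put $N=\sum_lb_l$ and $\tilde v=(I-b_{n-1}M_{n-1})\cdots(I-b_0M_0)v_0$. Averaging $\tilde v$ over the $b_l$ gives $v_n$, so $\E|v_n|_n^2\le\E|\tilde v|_n^2$ by Jensen's inequality. Given the $b_l$, the vector $\tilde v$ results from $N$ full steps. The first case therefore gives $\E|\tilde v|_n^2\le\frac23\|v_0\|^2\,\E\frac1{N+1}$. Finally,
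\[
\E\frac1{N+1}=\int_0^1\E(1-z)^N dz=\int_0^1\prod_{l<n}(1-p_lz)\,dz\le\int_0^1(1-pz)^n dz\le\frac1{p(n+1)} .
\]
\done

\runin{Proof of Lemma~\ref{lem:classes}.}\quad
By Assumption~\ref{as:smooth}, $g(f)(x)$ depends on $f$ only through $f(x)$. The same is then true of
$\cL(f+aK_x)-\cL(f)=\int_0^ag(f+sK_x)(x)\,ds$.
The gradient of this expression in $f$ is thus a multiple of $K_x$:
\begin{equation}\label{eq:parallel}
g(f+aK_x)-g(f)=\kappa\,aK_x .
\end{equation}
When $aK_x\ne0$, the number $\kappa=\kappa(f,a,x)$ is nonnegative by convexity, and at most $L_\cL$ by Assumption~\ref{as:smooth}.

(a) Let $x\in\cX_c$ with $c>0$, and let $K(x,x')\ne0$. Evaluating Eq.~\ref{eq:parallel} at $x$ gives $\kappa=c$. For any $h\in\cH$, choose $a=h(x')/K(x,x')$. Then $f+h$ and $f+aK_x$ agree at $x'$, so Eq.~\ref{eq:parallel} gives $g(f+h)(x')-g(f)(x')=c\,h(x')$. Thus $x'\in\cX_c$.

(b) Consider a step at $x$. By Eq.~\ref{eq:parallel} we may assume $K(x,x')\ne0$. If $K_{x'}$ is a multiple of $K_x$, the step multiplies $g(f)(x')$ by $1-\eta\kappa K(x,x)\in[\frac12,1]$.

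Otherwise $(f(x),f(x'))$ ranges over all of $\R^2$. Fix $a\ne0$. Evaluating Eq.~\ref{eq:parallel} at $x$ and at $x'$ shows that $\kappa$ is a function of $f(x)$ alone, and also of $f(x')$ alone. So $\kappa$ does not depend on $f$. Write $g(f)(x')=\varphi(f(x'))$. The continuous function $\varphi$ then has increments $\varphi(u+b)-\varphi(u)$ that do not depend on $u$, so it is affine, with slope $\kappa\ge0$. Since $x'\in\cX_0$, the slope is zero and $g(f)(x')$ never changes.
\done

\runin{Proof of Theorem~\ref{thm:main}.}\quad
Fix one learner and put $\rho(A)=\frac34\dot\eta t\;\E\int_Am_{t-1}\,d\PP$. It suffices to prove $\rho(\cX)\le\cL(f^0)$ and then sum over the learners.

For $c>0$, let $\Pi_c$ be the orthogonal projection onto the closed span of $\{K_x:x\in\cX_c\}$, and let $u_c=\Pi_cg(f^0)$. These spans are mutually orthogonal by Lemma~\ref{lem:classes}(a), so only countably many classes are nonempty. Each class is measurable, because the identity defining $\cX_c$ need only be tested on a countable dense set of pairs $f,h$. That identity also gives
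\begin{equation}\label{eq:affine}
\Pi_c\,g(f+h)=\Pi_c\,g(f)+c\,\Pi_ch\qquad(f,h\in\cH).
\end{equation}

\emph{A nonempty class with $c>0$.} Let $\bar\eta=\max_{l<t}\eta^l$ and $M_lu=c\bar\eta\,\one[x^l\in\cX_c]\,u(x^l)K_{x^l}$. These operators are i.i.d., and $0\preceq M_l\preceq I/2$ because $c\le L_\cL$. By Eq.~\ref{eq:affine} and Lemma~\ref{lem:classes}(a), the vectors $v_l=\Pi_cg(f^l)$ satisfy
\[
v_{l+1}=\big(I-(\eta^l/\bar\eta)M_l\big)v_l,\qquad
\ip{v_l}{M_lv_l}=c\bar\eta\,\one[x^l\in\cX_c]\,m_l(x^l).
\]
Since $x^l$ is independent of $f^l$, Lemma~\ref{lem:trip} with $n=t-1$ and $p=\dot\eta/\bar\eta$ yields
\begin{equation}\label{eq:classc}
\rho(\cX_c)\le\frac{\|u_c\|^2}{2c}.
\end{equation}

\emph{The class $\cX_0$.} Take a finite set $F$ of positive slopes and put $h=\sum_{c\in F}u_c/c$, which vanishes on $\cX_0$. Start a second learner at $f^0-h$, with the same loss, examples and rates. The two models agree on $\cX_0$ at all times: a step outside $\cX_0$ changes neither model there, and a step inside $\cX_0$ changes both by the same function. Apply Lemma~\ref{lem:descent} to the second learner, using Lemma~\ref{lem:classes}(b) for the first inequality below:
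\begin{equation}\label{eq:class0}
\rho(\cX_0)\le\frac34\dot\eta\sum_{l=0}^{t-1}\E\int_{\cX_0}m_l\,d\PP\le\cL(f^0-h)=\cL(f^0)-\sum_{c\in F}\frac{\|u_c\|^2}{2c}.
\end{equation}
For the equality, Eq.~\ref{eq:affine} gives $\ip{g(f^0-sh)}{h}=(1-s)\sum_{c\in F}\|u_c\|^2/c$, and we integrate over $s\in[0,1]$.

Adding Eqs.~\ref{eq:classc} and~\ref{eq:class0} gives $\rho(\cX_0)+\sum_{c\in F}\rho(\cX_c)\le\cL(f^0)$. Letting $F$ exhaust the positive slopes of the nonempty classes proves $\rho(\cX)\le\cL(f^0)$.
\done

\section{Additional Discussions}\label{app:discussion}

\textbf{The operator theorem of Derezi\'nski and Dong.} Let $B$ be a random symmetric matrix with $0\preceq B\preceq I$, and let $\Phi(X)=\E[BXB]$. Theorem~3.1 of \cite{dd} states that $\|\Phi^n(X)-\Phi^{n+1}(X)\|\le3\|X\|/(n+1)$ in operator norm, for every symmetric $X$. The round trip proves this with $2$ in place of $3$, so its brevity does not come from the smaller learning rates of MINT.

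Use the notation of the constant-rate case of Lemma~\ref{lem:trip}, now with $0\preceq M_l\preceq I$. Both inequalities in Eq.~\ref{eq:energy} hold with constant $1$. Let $\|X\|\le1$, and start the return pass at $Xw$, so that $w_l=B_{l+1}\cdots B_nXw$. Telescoping each pass gives
\[
\sum_{l=0}^n\big|\ip{w+\delta_l}{X(w+\delta_l)}-\ip{w}{Xw}\big|
\le\sum_{l=0}^n\big(|w_l|_l^2+2|v_l|_l^2\big)
\le\|w\|^2+2\big(\|v_0\|^2-\|w\|^2\big)\le2\|v_0\|^2 .
\]
Each of the $n+1$ differences on the left has expectation $\ip{v_0}{(\Phi^n(X)-\Phi^{n+1}(X))v_0}$, which proves the claim.

\section{Detailed Example for the Greedy Teacher}\label{app:greedy}

The construction follows the pattern of last-iterate lower bounds for subgradient methods \cite{harvey,zg}. We use the conventions of Section~\ref{sec:examples}. Let $e_1,e_2,\dots$ be orthonormal, and put
\[
z_k=\sum_{j>k}\frac{e_j}{2\sqrt{j(j-1)}},\qquad \psi_k=z_k-\sqrt{1-1/k}\;e_k ,
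\]
so that $\|z_k\|^2=1/(4k)$. Let $\cX$ consist of distinct points $x_1,\dots,x_t\in[0,1]$, with $K(x_j,x_k)=\ip{\psi_j}{\psi_k}$ and any law $\PP$. Then
\[
K(x_k,x_k)=1-\frac3{4k},\qquad K(x_j,x_k)=-\frac1{4\max(j,k)}\quad(j\ne k).
\]
Take $f^0\equiv1$. Since $f^0(x_k)=\ip{4tz_t}{\psi_k}$, we have $\|f^0\|^2\le\|4tz_t\|^2=4t$. The right side of Eq.~\ref{eq:greedy} is therefore at most $8+1=9$.

We claim that $x_t,x_{t-1},\dots,x_1$ is a valid sequence of greedy choices. Suppose that the current model equals $a_k>0$ at $x_1,\dots,x_k$ and lies in $[0,a_k]$ elsewhere. This holds initially with $k=t$ and $a_t=1$. Then $x_k$ is a greedy choice. Teaching it raises the value at each $x_j$ with $j<k$ to $a_{k-1}=a_k(1+\frac1{8k})$. It leaves the value at $x_k$ in $[0,a_k]$, and raises the value at each $x_j$ with $j>k$ by $a_k/(8j)<a_k/(8k)$. So the hypothesis holds for $k-1$, and the claim follows.

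In the last iteration, the left side of Eq.~\ref{eq:greedy} equals $a_1^2=\prod_{k=2}^t(1+\frac1{8k})^2$, which tends to infinity with $t$.

\end{document}
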